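\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\val}{{\rm val}}

\title{Following a fixed-time stable dynamical system for generalized absolute value equations to constant accuracy is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $\sigma_{\min}(A)>\|B\|$, the generalized absolute value equation (GAVE) $Ax-B|x|=c$ can be solved in polynomial time, and the inverse-free dynamical system of Li, Chen, Yu, Chen and Han reaches its solution in fixed time along the orbits of a contractive flow. We prove that approximating the state of this system at a given time is PSPACE-complete. This holds even if $A=I$, the solution is supplied, and the allowed error is a small absolute constant times the initial distance to the solution. Approximating the settling time from a given initial point within a factor $2^n$ is PSPACE-hard. The hard instances have rational data and exponentially small $1-\|B\|$. When $\|B\|\le1$, it is also PSPACE-hard to approximate, to constant accuracy, the solution selected by the underlying flow or by its forward-Euler discretization, which is the Krasnosel'ski\u{\i}--Mann iteration. The proofs use a monotone system that evaluates a probabilistically checkable game against nature.
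\end{abstract}

\section{Introduction}\label{sec:intro}

We study dynamical systems for the generalized absolute value equation (GAVE)
\begin{equation}\label{eq:gave}
r(x):=Ax-B|x|-c=0,
\end{equation}
with data $A,B\in\R^{n\times n}$ and $c\in\R^n$. In general GAVE~\eqref{eq:gave} is NP-hard~\cite{mang}. If $\sigma_{\min}(A)>\|B\|$, it has a unique solution $x_*$, which can be found in polynomial time~\cite{ktk}. Indeed, $(x_*,|x_*|)$ minimizes $\|w\|^2-\|x\|^2$ subject to $x=A^{-1}(Bw+c)$ and $w\ge\pm x$, and this is a convex quadratic program in $w$.

Many continuous-time methods have been designed for this well-behaved case. The neural network of Gao and Wang~\cite{gawa} uses a matrix inverse. For $B=I$, Chen et al.~\cite{cyyh} introduce the inverse-free flow
\begin{equation}\label{eq:flow}
\frac{\dd u}{\dd\tau}=-A^\top r(u),\qquad u(0)=x_0.
\end{equation}
Li et al.~\cite{lyyh} make it fixed-time stable by means of a state-dependent gain, and Ju et al.~\cite{jyfc} sharpen the estimate of the settling time. For general $B$, Li, Chen, Yu, Chen and Han~\cite{source} propose the model
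\begin{equation}\label{eq:model}
\frac{\dd x}{\dd t}=-\left(\rho_1\|g(x)\|^{\lambda_1-1}+\rho_2\|g(x)\|^{\lambda_2-1}\right)g(x),\qquad g(x)=\gamma A^\top r(x),
\end{equation}
where $\gamma,\rho_1,\rho_2>0$, $0<\lambda_1<1<\lambda_2$, and the right-hand side is zero when $g(x)=0$. They show that if $\sigma_{\min}(A)>\|B\|$, then the trajectory $x(t;x_0)$ is unique and reaches $x_*$ at a settling time $T(x_0)$ that is bounded independently of $x_0$.

Two questions recur in this literature. The first is whether the behavior of such a model can be reproduced in discrete time~\cite{poeb,gbgb}. The forward-Euler scheme is $(T,\epsilon)$-close to~\eqref{eq:model} for all sufficiently small time-steps~\cite{source}, but this gives no bound on the work. The second is whether the conservative bounds on the settling time can be replaced by accurate estimates. One might expect positive answers. The endpoint is easy to compute, the flow~\eqref{eq:flow} is a contraction, and for $B=0$ it can be advanced over any time interval by a matrix exponential.

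We show that both questions have negative answers in the worst case, unless ${\rm P}={\rm PSPACE}$. In the following results, $A=I$, the data are rational, a solution $x_*$ with $\|x_0-x_*\|\le1$ is supplied, and $\epsilon_0>0$ is an absolute constant.
\begin{itemize}
\item For $\|B\|<1$, approximating $x(t;x_0)$ to within less than $\epsilon_0$ is PSPACE-complete (Theorem~\ref{thm:state}). Computing the last point of any $(T,\epsilon_0)$-close discrete scheme is therefore PSPACE-hard (Corollary~\ref{cor:close}).
\item For $\|B\|<1$ and any fixed $a\ge1$, approximating $T(x_0)$ within a factor $2^{n^a}$ is PSPACE-hard (Theorem~\ref{thm:settle}).
\item For $\|B\|\le1$, the solution need not be unique. Approximating the limit of~\eqref{eq:flow}, or of its forward-Euler discretization with any constant step in $(0,1)$, to within less than $\epsilon_0$ is PSPACE-hard (Theorem~\ref{thm:limit}).
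\end{itemize}
In the first two results, $1-\|B\|$ is exponentially small. Some such restriction is needed: if it is at least inverse polynomial, then polynomially many Euler steps trace the orbit.

The closest earlier result is that of Kawamura~\cite{kawa}, who proves that solving Lipschitz differential equations is PSPACE-complete. There the answer is stored in a quantity of exponentially small size. This does not give hardness at constant accuracy, and a contractive flow cannot amplify a small difference afterwards. Blanc and Bournez~\cite{blbo} and Blanc~\cite{blanc} relate PSPACE to robust dynamical systems, which need not be nonexpansive. PSPACE-hardness is also known for the equilibria selected by homotopy methods~\cite{gps} and for the path of the simplex method~\cite{fesa}. We know of no earlier PSPACE-hardness result at constant accuracy for nonexpansive flows or iterations.

Our construction accumulates the answer instead of amplifying it. We start from the games against nature of Papadimitriou~\cite{papa}, in the probabilistically checkable form due to Condon, Feigenbaum, Lund and Shor~\cite{cfls}. Linear oscillators run through all plays of the game, and a chain of variables alternately takes maxima and averages. The two kinds of stages are the peak detector and the choke filter of rectifier circuits. We analyze them with oscillating test functions, as in homogenization~\cite{evans}. Probabilistic checkability makes the payoff robust enough for the oscillators to pass a constant fraction of their energy to the output.

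Section~\ref{sec:pre} collects the tools. Section~\ref{sec:ladder} constructs a projected dynamical system that evaluates a game. Section~\ref{sec:hard} transfers the construction to model~\eqref{eq:model}, Section~\ref{sec:disc} treats discrete-time schemes, and Section~\ref{sec:con} concludes.

\textbf{Notation.} The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $e_1$ is the first unit vector. We put $x^\pm=\max\{\pm x,0\}$ componentwise. The vector $x'$ is $x$ with its first entry removed, while a dot denotes a derivative. The symbol $\E$ denotes an average over uniform bits or angles. Rational inputs are written in binary. The five parameters of~\eqref{eq:model} are arbitrary fixed rationals in their stated ranges.

\section{Preliminaries}\label{sec:pre}

The expansion used in~\cite[Theorem~2.1]{source} gives, for all $x,\tilde x\in\R^n$,
\begin{equation}\label{eq:mono}
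\langle x-\tilde x,A^\top(r(x)-r(\tilde x))\rangle\ge\frac12\|r(x)-r(\tilde x)\|^2+\frac{\sigma_{\min}^2(A)-\|B\|^2}{2}\|x-\tilde x\|^2.
\end{equation}
For $A=I$, the forward-Euler discretization of~\eqref{eq:flow} is the Krasnosel'ski\u{\i}--Mann iteration
\begin{equation}\label{eq:km}
x^{(k+1)}=x^{(k)}-\eta\, r(x^{(k)}),\qquad x^{(0)}=x_0,\qquad 0<\eta<1.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $A=I$ and $\|B\|\le1-\varkappa$ with $\varkappa\ge0$, and let $x_*$ be any solution of GAVE~\eqref{eq:gave}.
\begin{itemize}
\item[{\rm(1)}] $\langle x-\tilde x,r(x)-r(\tilde x)\rangle\ge\varkappa\|x-\tilde x\|^2$ for all $x,\tilde x$.
\item[{\rm(2)}] Along~\eqref{eq:flow}, $\ee^{\varkappa\tau}\|u-x_*\|$ and $\ee^{\varkappa\tau}\|r(u)\|$ are nonincreasing, and $u$ converges to a solution.
\item[{\rm(3)}] Along~\eqref{eq:km}, $\|x^{(k)}-x_*\|$ and $\|r(x^{(k)})\|$ are nonincreasing, and $x^{(k)}$ converges to a solution.
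\end{itemize}
\end{lemma}
\begin{proof}
Part (1) holds because $|\cdot|$ is nonexpansive. Applying it to the pairs $(u(\tau),x_*)$ and $(u(\tau+h),u(\tau))$ with $h\to0$ gives the monotonicity in (2). The monotonicity in (3) holds because $x\mapsto x-\eta r(x)$ is nonexpansive. By~\eqref{eq:mono}, the squared distance to $x_*$ decreases at a rate of at least $\|r\|^2$ in (2), and by at least $\eta(1-\eta)\|r\|^2$ per step in (3). Hence the residual tends to zero and there is a cluster point that solves~\eqref{eq:gave}. The distance to that point is nonincreasing, so it is the limit.
\end{proof}

Let $\sigma_{\min}(A)>\|B\|$ and $x_0\ne x_*$. The solution of the Lipschitz equation~\eqref{eq:flow} tends to $x_*$ without reaching it. By the chain rule, model~\eqref{eq:model} is a reparametrization of this solution:
\begin{equation}\label{eq:time}
x(t(\tau);x_0)=u(\tau),\qquad t(\tau)=\int_0^\tau\varphi\big(\|A^\top r(u)\|\big),\qquad T(x_0)=t(\infty),
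\end{equation}
where $\varphi(s)=s^{1-\lambda_1}/(\rho_1\gamma^{\lambda_1}+\rho_2\gamma^{\lambda_2}s^{\lambda_2-\lambda_1})$.

\begin{lemma}\label{lem:pspace}
For rational $A,B,c,x_0$, $t\ge0$ and $\epsilon>0$ with $\sigma_{\min}(A)>\|B\|$, the state $x(t;x_0)$ can be computed to within $\epsilon$ in polynomial space.
\end{lemma}
\begin{proof}
Call a quantity exponential if it is at most $2$ raised to a polynomial in the input length. The number $\sigma^2_{\min}(A)-\|B\|^2$ is the least eigenvalue of the rational positive definite matrix $A^\top A\otimes I-I\otimes B^\top B$, so its reciprocal is exponential. By~\eqref{eq:mono}, $u$ stays within $\epsilon/4$ of $x_*$ after an exponential time. For a small enough step with exponential reciprocal, the Euler map of~\eqref{eq:flow} is nonexpansive, so truncation and rounding errors only add up. Thus $u$ can be followed over this horizon, to polynomially many correct bits, in polynomial space. Since $\varphi$ is H\"older continuous on bounded sets, a running Riemann sum gives $t(\tau)$ to polynomially many bits. We stop when this sum passes $t$ or the horizon ends. The speed of~\eqref{eq:model} along the orbit is exponential, so polynomially many bits suffice.
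\end{proof}

Let $S+S^\top\succeq0$, $f\in\R^n$ and $\mathcal C\subset\{1,\dots,n\}$. We use the projected dynamical system
\begin{equation}\label{eq:pds}
\dot y=-Sy+f+\nu,\qquad y_i\ge0,\ \nu_i\ge0,\ y_i\nu_i=0\ \ (i\in\mathcal C),\qquad \nu_i=0\ \ (i\notin\mathcal C),
\end{equation}
whose time variable is denoted by $s$. It is generated by a maximal monotone operator, so it has a unique Lipschitz solution for each feasible $y(0)$~\cite[Th\'eor\`eme~3.1]{brezis}. Since $\dot y_i=0$ almost everywhere on $\{y_i=0\}$,
\begin{equation}\label{eq:speed}
|\dot y_i|,\ |\nu_i|\le|(f-Sy)_i|\quad\text{almost everywhere.}
\end{equation}

A \emph{game of arity $q$} consists of an even number $N$ and predicates $P_1,\dots,P_m:\{\pm1\}^N\to\{0,1\}$, each given by a truth table on $q$ of the variables. Its value is
\begin{equation}\label{eq:val}
\val=\max_{a_1}\E_{a_2}\cdots\max_{a_{N-1}}\E_{a_N}\ \frac1m\sum_{l=1}^mP_l(a).
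\end{equation}

\begin{lemma}[Condon, Feigenbaum, Lund and Shor \cite{cfls}]\label{lem:cfls}
There is a constant $q\ge2$ such that it is PSPACE-hard to distinguish $\val=1$ from $\val\le1/3$ for games of arity $q$.
\end{lemma}

This is the theorem ${\rm PSPACE}={\rm RPCD}(\log n,1)$ of~\cite{cfls}, with one predicate for each random string of the verifier and with dummy bits inserted so that the moves alternate. By repeating the list of predicates we may assume $N\le m$.

\section{A projected dynamical system for evaluating games}\label{sec:ladder}

The following theorem is the core of the paper.

\begin{theorem}\label{thm:ladder}
There are absolute rational constants $\beta,\epsilon_0\in(0,1/2)$ with the following property. From a game as in Lemma~\ref{lem:cfls} and a number $\zeta\in\{1/2,1/4,\dots\}$ one can compute, in time polynomial in $m$ and $\log(1/\zeta)$, rational $S_0,f,y(0)$ and a set $\mathcal C$, in a dimension $n$ independent of $\zeta$. For every $\mu\in[0,\beta]$, system~\eqref{eq:pds} with $S=S_0+\mu e_1e_1^\top$ satisfies:
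\begin{itemize}
\item[{\rm(1)}] $S+S^\top\succeq2\mu I$ and $1\notin\mathcal C$; the vectors $-f$ and $S_0e_1$ are nonnegative and supported on $\mathcal C$; and $y(0)$ vanishes on $\mathcal C\cup\{1\}$.
\item[{\rm(2)}] $\|y(s)\|\le1$, $\|y'(s)\|\le\ee^{-\beta s}$ and $y_1(s)\ge0$ for all $s\ge0$.
\item[{\rm(3)}] If $\val\le1/3$, then $y_1(s)\le\zeta$ for all $s\ge0$.
\item[{\rm(4)}] If $\val=1$, then $y_1(s)\ge12\epsilon_0\ee^{-\mu s}$ for all $s\ge1$.
\end{itemize}
\end{theorem}

We first replace the bits of the game by angles. Let $\mathcal J$ index the pairs consisting of a predicate and a satisfying assignment of its $q$ variables, so that $|\mathcal J|\le2^qm$. If $j\in\mathcal J$ assigns the signs $\sigma_{ji}$ to the variables $i\in I_j$, put
\[
\ell_j(b)=1-\sum_{i\in I_j}\frac{1-\sigma_{ji}b_i}{2},\qquad h(b)=\frac1m\sum_{j\in\mathcal J}\ell_j(b)^+,\qquad b\in\R^N.
\]
Then $\ell_j(0)\le0$, and $h=\frac1m\sum_lP_l$ on $\{\pm1\}^N$. Let $m_i$ be the number of $j$ with $i\in I_j$. Let $w_i$ be the integer power of $4$ in $[(1+m_i)/m,\,4(1+m_i)/m)$. Then
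\begin{equation}\label{eq:lip}
\sum_iw_i\le\bar w:=4(1+q2^q),\qquad \frac1m\sum_j|\ell_j(b)-\ell_j(\tilde b)|\le\frac12\sum_iw_i|b_i-\tilde b_i|.
\end{equation}
The fact that $\bar w$ is an absolute constant is what yields constant accuracy.

Put $\beta=1/(10\bar w)$. Fix a polynomial $\psi(\theta)=\sum_{l=1}^D\psi_l\cos l\theta$ with rational coefficients such that
\[
|\psi|\le1,\qquad \E_\theta|\psi(\theta)-{\rm sgn}\cos\theta|\le\beta/2.
\]
A slightly shrunken and rounded Fej\'er mean of ${\rm sgn}\cos\theta$ will do. Let $\Omega$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-l\\ l&0\end{smallmatrix}\right)$, $1\le l\le D$. Put $d=D^{-1}(1,0,\dots,1,0)^\top$ and $\xi^0=D(\psi_1,0,\dots,\psi_D,0)^\top$. Then $\|d\|\le1$ and $\psi(\theta)=d^\top\ee^{\theta\Omega}\xi^0$.

For angles $\theta_1,\dots,\theta_N$ let $\Psi=(\psi(\theta_1),\dots,\psi(\theta_N))$. Define the functions $W_i(\theta_1,\dots,\theta_i)$ by
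\[
W_N=h(\Psi),\qquad W_{i-1}=\max_{\theta_i}W_i\ \ (i\text{ odd}),\qquad W_{i-1}=\E_{\theta_i}W_i\ \ (i\text{ even}).
\]
They are bounded and Lipschitz in each angle, with absolute constants.

\begin{lemma}\label{lem:game}
We have $W_0\le\val$. If $\val=1$, then $W_0\ge19/20$.
\end{lemma}
\begin{proof}
Let $V_i$ be the multilinear extension to $[-1,1]^i$ of the value of the game after $i$ moves. Since $(1-\sum t_i)^+\le\prod(1-t_i)$ for $t_i\in[0,1]$, we have $h\le V_N$ on the cube. For odd $i$, $V_i\le V_{i-1}$ at the vertices and hence on the cube. For even $i$, $V_i(\cdot,0)=V_{i-1}$, and $\E\psi=0$. Backward induction gives $W_i\le V_i(\psi(\theta_1),\dots,\psi(\theta_i))$, so $W_0\le\val$.

If $\val=1$, some strategy always obtains payoff $1$. Follow it, reading $a_i={\rm sgn}\cos\theta_i$ for even $i$. For odd $i$, choose $\theta_i$ with $|\psi(\theta_i)-a_i|\le\beta$, which is possible by the choice of $\psi$. By~\eqref{eq:lip}, the expected value of $h(\Psi)$ is at least $1-\bar w\beta/2=19/20$.
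\end{proof}

We now define the system. For a large integer $H$ put
\[
M_i=H^{-2i},\qquad\omega_i=H^{2i-1},\qquad\text{so that}\qquad M_i\omega_i=1/H,\qquad M_i\omega_{i+1}=H.
\]
The variables are scalars $z_0,\dots,z_{N-1}$, scalars $p_j,v_j$ for $j\in\mathcal J$, and vectors $\xi_1,\dots,\xi_N\in\R^{2D}$. We use the abbreviations
\[
z_{-1}=0,\qquad z_N=\frac1m\sum_jp_j-\frac12,\qquad b_i=d^\top\xi_i,\qquad \mu_0=\mu,\qquad\mu_i=1/H\ \ (i\ge1).
\]
The equations are
\begin{align}
M_i\dot z_i&=z_{i+1}-z_{i-1}-\mu_iz_i+\nu_{z_i},\qquad 0\le i<N,\label{eq:z}\\
M_N\dot p_j&=v_j-z_{N-1}/m-p_j/H+\nu_{p_j},\label{eq:p}\\
M_N\dot v_j&=\ell_j(b)-p_j-v_j/H+\nu_{v_j},\label{eq:v}\\
w_i\dot\xi_i&=w_i(\omega_i\Omega-\beta I)\xi_i-\frac12\Big(\sum_{j:\,i\in I_j}\sigma_{ji}v_j\Big)d.\label{eq:xi}
\end{align}
The constrained variables, which form $\mathcal C$, are all $p_j$, all $v_j$, and the $z_i$ with $i$ odd. In particular, $\nu_{z_i}=0$ for even $i$. Initially $\xi_i=\xi^0$ and all other variables are zero.

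In circuit terms, the even $z_i$ are voltages of capacitors, and the odd $z_i$ are currents through inductors in series with diodes. The variable $z_i$ is fast enough to follow the first $i$ oscillators and too slow to follow the next one.

Collect the variables in a vector $Z$, with $z_0$ first. Let $M$ be the diagonal matrix of the coefficients on the left of \eqref{eq:z}--\eqref{eq:xi}. Fix an absolute integer $R\ge\sqrt{\bar w}\|\xi^0\|$ and put $y=M^{1/2}Z/R$. The equations then take the form~\eqref{eq:pds} with rational data.

All couplings between different coordinates are skew-symmetric. Hence $(S+S^\top)/2$ is diagonal, with first entry $\mu$ and all other entries at least $\beta$. The constant terms are $-1/2$ and $\ell_j(0)\le0$, and they occur only in equations of constrained variables. Apart from its own equation, $z_0$ occurs only as the term $-z_0$ in the equation of $z_1$. This proves Theorem~\ref{thm:ladder}(1).

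Since $z_1\ge0$,
\begin{equation}\label{eq:root}
z_0(s)=\int_0^s\ee^{-\mu(s-\tilde s)}z_1(\tilde s)\,\dd\tilde s\ge0.
\end{equation}
Also $y^\top\nu=0$ and $y^\top f\le0$, so $\frac{\dd}{\dd s}\frac12\|y\|^2\le-y^\top Sy$. If the first coordinate is omitted, the only new term in this computation is $-z_0z_1/R^2\le0$. Thus $\frac{\dd}{\dd s}\frac12\|y'\|^2\le-\beta\|y'\|^2$, which proves Theorem~\ref{thm:ladder}(2). Integrating the first of these inequalities gives
\begin{equation}\label{eq:L2}
\int_0^\infty\Big(\sum_{i=1}^{N-1}z_i^2+\sum_j(p_j^2+v_j^2)\Big)\dd s\le HR^2/2.
\end{equation}

In the rest of this section, $K$ denotes quantities bounded by $2^{{\rm poly}(m)}$ that do not depend on $H$, $\mu$ or $s$. We write $o(1)$ for a term of absolute value at most $K/\sqrt H$. A function of the angles is \emph{tame} if it is bounded by $K$ and is $K$-Lipschitz in each angle. We regard it as a function of time by setting $\theta_i=\omega_is$. Finally, we put
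\[
[F]_s=\int_0^s\ee^{-\beta\tilde s}F(\tilde s)\,\dd\tilde s.
\]
By \eqref{eq:L2}, the bound $|z_0|\le R$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L1}
[\,|\upsilon|\,]_\infty\le K\sqrt H\qquad\text{for each }\upsilon\in\{z_0,\dots,z_N,p_j,v_j\}.
\end{equation}

\begin{lemma}\label{lem:avg}
Let $G$ be tame. The following estimates hold uniformly in $s\ge0$.
\begin{itemize}
\item[{\rm(1)}] If $G$ depends only on $\theta_1,\dots,\theta_i$, where $1\le i\le N$, and $\upsilon$ is a variable with coefficient $M_i$ in \eqref{eq:z}--\eqref{eq:v}, then $[M_i\dot\upsilon G]_s=o(1)$.
\item[{\rm(2)}] If $G$ depends only on $\theta_1,\dots,\theta_{i+1}$, where $0\le i<N$, and $\E_{\theta_{i+1}}G=0$, then $[z_iG]_s=o(1)$.
\item[{\rm(3)}] $[G]_s=(\E G)[1]_s+o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) Integrate by parts. The boundary term is $o(1)$ because $M_i|\upsilon|\le R\sqrt{M_i}\le R/H$. Moreover, $M_i|\frac{\dd}{\dd s}(\ee^{-\beta s}G)|\le K\ee^{-\beta s}/H$, so~\eqref{eq:L1} bounds the remaining integral.

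(2) The primitive $\Gamma=\int_0^{\theta_{i+1}}G(\theta_1,\dots,\theta_i,\theta)\,\dd\theta$ is periodic and tame. Its derivative in the last angle is $G$, and the other angles move at speed at most $\omega_{i+1}/H^2$. Hence
\begin{equation}\label{eq:prim}
|G-\dot\Gamma/\omega_{i+1}|\le K/H^2\quad\text{almost everywhere.}
\end{equation}
By~\eqref{eq:L1}, it suffices to bound $[z_i\dot\Gamma]_s/\omega_{i+1}$. Integrate by parts. The boundary term is $o(1)$ because $|z_i|\le RH^i$. By~\eqref{eq:speed}, $M_i|\dot z_i|\le|z_{i+1}|+|z_{i-1}|+|z_i|$. The remaining integral is therefore at most $K\sqrt H/(M_i\omega_{i+1})=o(1)$.

(3) The difference $G-\E G$ is a sum of $N$ functions of the kind considered in (2), obtained by averaging over the angles one at a time from the last. For each of them, \eqref{eq:prim} and integration by parts bound the integral by $K/H$.
\end{proof}

\begin{lemma}\label{lem:no}
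If $\val\le1/3$, then $z_0(s)^2=o(1)$ uniformly in $s\ge0$.
\end{lemma}
\begin{proof}
We compare $Z$ with the feasible Lipschitz curve $\hat Z$ given by
\[
\hat\xi_i=\ee^{-\beta s}\ee^{\omega_is\Omega}\xi^0,\qquad \hat p_j=\ee^{-\beta s}\ell_j(\Psi)^+,\qquad \hat z_i=\ee^{-\beta s}\big(W_i-\tfrac12\big)\quad(i\text{ even},\ 0<i<N),
\]
and by $\hat v_j=0$, $\hat z_0=0$ and $\hat z_i=0$ for odd $i$. At the two ends of the chain we have, using Lemma~\ref{lem:game},
\begin{equation}\label{eq:ends}
\hat z_0\ge\ee^{-\beta s}\big(W_0-\tfrac12\big),\qquad \hat z_N=\ee^{-\beta s}W_N-\tfrac12\le\ee^{-\beta s}\big(W_N-\tfrac12\big).
\end{equation}
Let $\Delta$ be the right-hand side minus the left-hand side of \eqref{eq:z}--\eqref{eq:xi}, evaluated at $\hat Z$ without the multipliers $\nu$. Let $\mathcal E=\frac12(Z-\hat Z)^\top M(Z-\hat Z)$. The linear part of the system is dissipative, and the multipliers of $Z$ have nonpositive inner product with $Z-\hat Z$. Hence $\dot{\mathcal E}\le\langle Z-\hat Z,\Delta\rangle$. We integrate this from $0$ to $s$ and treat the coordinates in turn.
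\begin{itemize}
\item For $z_0$ and the $\xi_i$, the entries of $\Delta$ vanish.
\item For $\upsilon=p_j$, or $\upsilon=z_i$ with $i>0$ even, the entry is $-\hat\upsilon/H$ minus the left-hand side. It is at most $K\ee^{-\beta s}/H$ in absolute value, so by~\eqref{eq:L1} it contributes $o(1)$.
\item For $v_j$, the entry is $\ell_j(\ee^{-\beta s}\Psi)-\ee^{-\beta s}\ell_j(\Psi)^+$. It is nonpositive because $\ell_j$ is affine and $\ell_j(0)\le0$. As $v_j\ge0$, the contribution is nonpositive.
\item For $z_i$ with $i$ odd, \eqref{eq:ends} and $W_i\le W_{i-1}$ show that the entry satisfies
\[
\hat z_{i+1}-\hat z_{i-1}\le\ee^{-\beta s}(W_{i+1}-W_{i-1})\le\ee^{-\beta s}(W_{i+1}-W_i).
\]
As $z_i\ge0$, the contribution is at most $[z_i(W_{i+1}-W_i)]_s$. This is $o(1)$ by Lemma~\ref{lem:avg}(2), since $W_i=\E_{\theta_{i+1}}W_{i+1}$.
\end{itemize}
Finally, $\mathcal E(0)\le K/H^4$. Thus $z_0(s)^2\le2\mathcal E(s)=o(1)$.
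\end{proof}

\begin{lemma}\label{lem:yes}
If $\val=1$, then $Q:=\int_0^1z_1\,\dd s$ satisfies $(1+\bar w/4)Q\ge3/10-o(1)$.
\end{lemma}
\begin{proof}
We work on $[0,1]$ and write $[\cdot]=[\cdot]_1$. By~\eqref{eq:root}, $z_0\le Q$ on this interval. Also $Q=z_0(1)+\mu\int_0^1z_0\le2R$.

\emph{Step 1: $Q$ controls the perturbation of the oscillators.} Integrate~\eqref{eq:z} for even $i>0$. Since $M_i|z_i|\le R/H$, \eqref{eq:L1} gives $\int_0^1z_{i+1}=\int_0^1z_{i-1}+o(1)$. Hence $\int_0^1z_{N-1}=Q+o(1)$. Integrating~\eqref{eq:p} and using $\nu_{p_j}\ge0$, we obtain $\int_0^1v_j\le Q/m+o(1)$. Variation of constants in~\eqref{eq:xi} now gives
\[
|b_i-\ee^{-\beta s}\psi(\theta_i)|\le\frac1{2w_i}\sum_{j:\,i\in I_j}\int_0^1v_j\le\frac Q2+o(1).
\]
Since $1-\ee^{-\beta s}\le\beta$, it follows from~\eqref{eq:lip} that
\begin{equation}\label{eq:pert}
\frac1m\sum_j|\ell_j(b)-\ell_j(\Psi)|\le\frac{\bar wQ}4+\frac1{20}+o(1)\qquad\text{on }[0,1].
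\end{equation}

\emph{Step 2: test densities.} For odd $i$ put
\[
\kappa_i=\Big(W_i-W_{i-1}+\frac1{10N}\Big)^+,\qquad \Pi_i=\Pi_{i-2}\,\frac{\kappa_i}{\E_{\theta_i}\kappa_i},\qquad\Pi_{-1}=1.
\]
As a function of $\theta_i$, $\kappa_i$ is Lipschitz and attains the value $1/(10N)$. The denominator is therefore at least a constant times $N^{-2}$, and $\Pi_i$ is tame. The function $\Pi_i$ is nonnegative, depends only on $\theta_1,\dots,\theta_i$, and satisfies $\E_{\theta_i}\Pi_i=\Pi_{i-2}$. It vanishes unless $W_i\ge W_{i-1}-1/(10N)$, so
\[
\E(\Pi_iW_{i+1})=\E(\Pi_iW_i)\ge\E(\Pi_{i-2}W_{i-1})-\frac1{10N}.
\]
With $\Pi=\Pi_{N-1}$, Lemma~\ref{lem:game} gives
\begin{equation}\label{eq:dens}
\E\Pi=1,\qquad\E(\Pi W_N)\ge W_0-\frac1{20}\ge\frac9{10}.
\end{equation}

\emph{Step 3: the chain.} For odd $i$, multiply~\eqref{eq:z} by $\Pi_i$ and use $\nu_{z_i}\ge0$. Lemma~\ref{lem:avg}(1) and~\eqref{eq:L1} give the inequality below. Lemma~\ref{lem:avg}(2), applied to $\Pi_i-\Pi_{i-2}$, gives the equality:
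\[
[\Pi_iz_{i+1}]\le[\Pi_iz_{i-1}]+o(1)=[\Pi_{i-2}z_{i-1}]+o(1).
\]
Summing over odd $i$, we obtain
\begin{equation}\label{eq:chain}
[\Pi z_N]\le[z_0]+o(1)\le Q\,[1]+o(1).
\end{equation}

\emph{Step 4: the payoff.} Let $\chi_j=\min\{1,20\cdot2^q\ell_j(\Psi)^+\}$. This function is tame, lies in $[0,1]$, and satisfies $\chi_j\ell_j(\Psi)\ge\ell_j(\Psi)^+-2^{-q}/20$. Multiply~\eqref{eq:v} by $\Pi\chi_j$. Since $p_j\ge0$ and $\nu_{v_j}\ge0$, Lemma~\ref{lem:avg}(1) and~\eqref{eq:L1} yield
\[
[\Pi p_j]\ge[\Pi\chi_jp_j]\ge[\Pi\chi_j\ell_j(b)]-o(1).
\]
Sum over $j$, and apply \eqref{eq:pert}, Lemma~\ref{lem:avg}(3) and~\eqref{eq:dens}:
\[
[\Pi z_N]\ge\Big[\Pi\Big(W_N-\frac1{10}-\frac{\bar wQ}4-\frac12\Big)\Big]-o(1)\ge\Big(\frac3{10}-\frac{\bar wQ}4\Big)[1]-o(1).
\]
Combining this with~\eqref{eq:chain} and dividing by $[1]\ge1/2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
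Parts (1) and (2) were shown above. Choose $H$ so large that the $o(1)$ term is at most $\zeta^2$ in Lemma~\ref{lem:no} and at most $1/20$ in Lemma~\ref{lem:yes}. This choice is independent of $\mu$, and $\log H$ is polynomial in $m$ and $\log(1/\zeta)$. All data then have polynomial length. Since $y_1=z_0/R$, Lemma~\ref{lem:no} gives (3). If $\val=1$, Lemma~\ref{lem:yes} gives $Q\ge1/(4+\bar w)$, and~\eqref{eq:root} gives $z_0(s)\ge\ee^{-\mu s}Q$ for $s\ge1$. This is (4) with $\epsilon_0=1/(12R(4+\bar w))$.
\end{proof}

\section{Trajectories and settling time of the fixed-time stable model}\label{sec:hard}

We turn the system of Theorem~\ref{thm:ladder} into a GAVE by the Cayley transform used in modulus methods~\cite{bokh}. Let $y_*$ have entries $0$ on $\mathcal C\cup\{1\}$ and $1$ elsewhere, and put $Y=y+y_*$. Then $Y\ge0$, $\nu\ge0$ and $Y^\top\nu=0$. Let $\Lambda\ge1$ be a power of two, of polynomial length, with $\|S\|+\|f\|\le\Lambda$ for all $\mu\in[0,\beta]$. For $0<\delta\le1/(3\Lambda)$ let $J=(I+\delta S)^{-1}$, so that $\|J\|\le1$, and define
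\begin{equation}\label{eq:inst}
A=I,\quad B=J(I-\delta S),\quad c=2\delta J(f+Sy_*),\quad x_*=y_*+\delta f,\quad x_0=x_*+y(0).
\end{equation}
Since $(I+\delta S)x-(I-\delta S)|x|=2\delta Sx^+-2x^-$,
\begin{equation}\label{eq:Phi}
\Phi(x):=\frac{r(x)}{2\delta}=J\Big(S(x^+-y_*)-f-\frac{x^-}\delta\Big).
\end{equation}

To compare with~\eqref{eq:pds} we rescale time. For the flow~\eqref{eq:flow}, put $X(s)=\tilde X(s)=u(s/(2\delta))$. For the iteration~\eqref{eq:km}, let $X$ be piecewise linear with $X(2\delta\eta k)=x^{(k)}$, and let $\tilde X(s)$ be the latest iterate at time $s$. In both cases $\dot X=-\Phi(\tilde X)$. The next estimate follows the usual argument for Yosida approximations~\cite{brezis}.

\begin{lemma}\label{lem:transfer}
For the data~\eqref{eq:inst}, $\|B\|\le1-\delta\mu$, the vector $x_*$ solves GAVE~\eqref{eq:gave}, $(x_*)_1=0$ and $\|x_0-x_*\|\le1$. For both the flow and the iteration, $\|\dot X\|\le\Lambda$ and
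\begin{equation}\label{eq:close}
\|X(s)-Y(s)\|^2\le18\delta\Lambda^2(1+s)\qquad(s\ge0).
\end{equation}
\end{lemma}
\begin{proof}
For $x=(I+\delta S)w$ we have $\|x\|\le\frac43\|w\|$ and
\[
\|x\|^2-\|Bx\|^2=4\delta w^\top Sw\ge4\delta\mu\|w\|^2\ge2\delta\mu\|x\|^2.
\]
This bounds $\|B\|$. By Theorem~\ref{thm:ladder}(1) and (2), $x_*^+=y_*$, $x_0^+=y_*+y(0)$ and $x_*^-=x_0^-=-\delta f$. Hence $\Phi(x_*)=0$ and $\Phi(x_0)=JSy(0)$. Lemma~\ref{lem:basic} now gives $\|X-x_*\|\le1$ and $\|\Phi(\tilde X)\|\le\Lambda$. In particular, $\|X-\tilde X\|\le2\delta\Lambda$ and $\|X-Y\|\le3$.

Put $\tilde Y=Y-\delta\nu$. Then $\tilde Y^+=Y$ and $\tilde Y^-=\delta\nu$, so~\eqref{eq:Phi} gives $\dot Y=-(I+\delta S)\Phi(\tilde Y)$. By~\eqref{eq:speed}, $\|\Phi(\tilde Y)\|\le\Lambda$ and $\|Y-\tilde Y\|\le\delta\Lambda$. Using the monotonicity of $\Phi$ at the pair $(\tilde X,\tilde Y)$, we find almost everywhere
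\[
\frac12\frac{\dd}{\dd s}\|X-Y\|^2=\langle X-Y,\Phi(\tilde Y)-\Phi(\tilde X)\rangle+\delta\langle X-Y,S\Phi(\tilde Y)\rangle\le3\delta\Lambda\cdot2\Lambda+3\delta\Lambda^2.
\]
Since $\|X(0)-Y(0)\|\le\delta\Lambda$, \eqref{eq:close} follows.
\end{proof}

\begin{lemma}\label{lem:reduction}
There is a constant $C\ge1$, depending only on the parameters of~\eqref{eq:model}, with the following property. From a game as in Lemma~\ref{lem:cfls} and a power of two $\zeta\le\epsilon_0/4$ one can compute, in time polynomial in $m$ and $\log(1/\zeta)$, powers of two $\mu,\delta$ and the data~\eqref{eq:inst}, such that $t_*=(\delta\mu)^{-\lambda_1}\ge1/\zeta$ and:
\begin{itemize}
\item[{\rm(1)}] If $\val=1$, then $x_1(t;x_0)\ge3\epsilon_0$ for $C\zeta t_*\le t\le t_*/C$, and $T(x_0)\ge t_*/C$.
\item[{\rm(2)}] If $\val\le1/3$, then $|x_1(t;x_0)|\le2\zeta$ for all $t\ge0$, and $T(x_0)\le C\zeta^{1-\lambda_1}t_*$.
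\end{itemize}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:ladder}, which determines $\Lambda$. Put
\[
\mu=(\zeta/\Lambda)^{a_0},\qquad\alpha=(\mu\zeta/\Lambda)^2,\qquad s_1=\lceil\beta^{-1}\log_2(1/\alpha)\rceil.
\]
Since $s_1=O(a_0\log(\Lambda/\zeta))$, a large integer $a_0$ depending only on $\lambda_1$ ensures that $\mu\le\beta$ and
\begin{equation}\label{eq:mu}
(s_1+1)\Lambda\le\zeta\mu^{-\lambda_1}.
\end{equation}
In particular, $s_1+1\le1/\mu$. Let $\delta$ be the largest power of two with $18\delta\Lambda^2(1+1/\mu)\le\alpha^2$. All these numbers have polynomial length, and $t_*\ge1/\zeta$ by~\eqref{eq:mu}. For the flow, \eqref{eq:close} and Theorem~\ref{thm:ladder}(2) give
\begin{equation}\label{eq:alpha}
\|X(s)-Y(s)\|\le\alpha\quad(s\le1/\mu),\qquad\|y'(s)\|\le\alpha\quad(s\ge s_1).
\end{equation}

Let $\mathcal T(s)$ be the time at which model~\eqref{eq:model} reaches $X(s)$. We have $\|r(X)\|=2\delta\|\dot X\|\le1$. By~\eqref{eq:time}, $\mathcal T(s)$ therefore lies between two constant multiples of
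\begin{equation}\label{eq:clock}
\delta^{-\lambda_1}\int_0^s\|\dot X\|^{1-\lambda_1}.
\end{equation}
From $\|\dot X\|\le\Lambda$ and~\eqref{eq:mu} we get $\mathcal T(s_1+1)=O(\zeta t_*)$.

(1) By Theorem~\ref{thm:ladder}(4) and~\eqref{eq:alpha}, $X_1\ge12\epsilon_0/\ee-\alpha\ge3\epsilon_0$ on $[1,1/\mu]$. On this interval, Lemma~\ref{lem:basic}(1) gives $\|\dot X\|\ge\frac\mu2\|X-x_*\|\ge\mu\epsilon_0$. By~\eqref{eq:clock}, $\mathcal T(1/\mu)$ is at least a constant times $t_*$. Together with $\mathcal T(1)=O(\zeta t_*)$, this proves (1).

(2) By Theorem~\ref{thm:ladder}(3) and~\eqref{eq:alpha}, $|X_1|\le2\zeta$ on $[0,s_1]$, and $\|X(s_1)-x_*\|\le\zeta+2\alpha+\delta\Lambda\le2\zeta$. The distance to $x_*$ never increases, so $|X_1|\le2\zeta$ at all times.

To bound the settling time we estimate the speed. Put $F=f-S(X^+-y_*)$, so that $\|F\|\le\Lambda$ and $\|\dot F\|\le\Lambda^2$. By~\eqref{eq:Phi},
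\[
(I+\delta S)\dot X=F+X^-/\delta.
\]
Hence $\|X^-\|\le3\delta\Lambda$. Taking the inner product with $\dot X$ and using $\dot X_1F_1\le\frac12\|\dot X\|^2+\frac12F_1^2$, we get
\begin{equation}\label{eq:en}
\frac12\|\dot X\|^2\le\frac12F_1^2+\langle\dot X',F'\rangle-\frac{\dd}{\dd s}\frac{\|X^-\|^2}{2\delta}.
\end{equation}
Integrate over $[s_1,s_1+1]$, where $\|X'-y_*'\|\le2\alpha$ by~\eqref{eq:alpha}. Since $f_1=0$ and $S_{11}=\mu$, we have $|F_1|\le2\mu\zeta+2\Lambda\alpha\le3\mu\zeta$ there. Integration by parts bounds the integral of the second term in~\eqref{eq:en} by $2\alpha(2\Lambda+\Lambda^2)\le6(\mu\zeta)^2$. The third term contributes at most $\frac92\delta\Lambda^2\le(\mu\zeta)^2$. Thus $\int_{s_1}^{s_1+1}\|\dot X\|^2\le23(\mu\zeta)^2$, and Lemma~\ref{lem:basic}(2) yields
\[
\|\dot X(s)\|\le5\mu\zeta\,\ee^{-\mu(s-s_1-1)/2}\qquad(s\ge s_1+1).
\]
By~\eqref{eq:clock}, $T(x_0)=O(\zeta t_*)+O\big(\delta^{-\lambda_1}(\mu\zeta)^{1-\lambda_1}/\mu\big)=O(\zeta^{1-\lambda_1}t_*)$.
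\end{proof}

We can now prove the main results on model~\eqref{eq:model}.

\begin{theorem}\label{thm:state}
Let $A=I$. Suppose that we are given rational $B,c,x_0$ with $\|B\|<1$, the solution $x_*$ of GAVE~\eqref{eq:gave} with $\|x_0-x_*\|\le1$, and an integer $t_0\ge2$. It is PSPACE-complete to distinguish between the cases
\begin{itemize}
\item[{\rm(i)}] $x_1(t;x_0)\ge3\epsilon_0$ for all $t\in[t_0/2,t_0]$;
\item[{\rm(ii)}] $|x_1(t;x_0)|\le\epsilon_0$ for all $t\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:pspace}. For hardness, apply Lemma~\ref{lem:reduction} with a constant $\zeta\le1/(8C^2)$, and let $t_0$ be a power of two in $[2C\zeta t_*,t_*/C]$. Then $t_0\ge2$, $\val=1$ implies (i), and $\val\le1/3$ implies (ii). The result follows from Lemma~\ref{lem:cfls}.
\end{proof}

\begin{theorem}\label{thm:settle}
Fix $a\ge1$. For $A=I$ and rational $B,c,x_0$ with $\|B\|<1$, it is PSPACE-hard to compute a number $\hat T$ with
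\[
2^{-n^a}T(x_0)\le\hat T\le2^{n^a}T(x_0),
\]
even if $x_*$ is supplied and $\|x_0-x_*\|\le1$.
\end{theorem}
\begin{proof}
The dimension $n$ in Lemma~\ref{lem:reduction} does not depend on $\zeta$. We may therefore choose $\zeta$ of polynomial length with $C^2\zeta^{1-\lambda_1}\le4^{-n^a-1}$. The value of $\hat T$ then separates the two cases of that lemma.
\end{proof}

\begin{remark}
Multiplying $\rho_1$ and $\rho_2$ by a common factor only rescales time. The hard instances can thus be made to settle before time $1$ from every initial point, and their states at given times and their settling times remain hard to approximate. Whether the orbit enters the half-space $\{x_1\ge3\epsilon_0\}$ or stays in $\{|x_1|\le\epsilon_0\}$ does not depend on the gains at all.
\end{remark}

\section{Discrete-time approximation schemes}\label{sec:disc}

Following~\cite{gbgb,source}, a sequence $x_d(k)$, $0\le k\le\lfloor T/\eta\rfloor$, is called \emph{$(T,\epsilon)$-close} to the trajectory if every $t\in[0,T]$ can be paired with some $k$, and every $k$ with some $t\in[0,T]$, so that $|t-\eta k|<\epsilon$ and $\|x(t;x_0)-x_d(k)\|<\epsilon$. The next corollary puts no restriction on how the sequence is generated. In particular, it covers implicit schemes.

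\begin{corollary}\label{cor:close}
For inputs as in Theorem~\ref{thm:state}, it is PSPACE-hard to compute the last point of any sequence that is $(t_0,\epsilon_0)$-close to the trajectory of model~\eqref{eq:model}.
\end{corollary}
\begin{proof}
Let $k$ be the last index. The time $t_0$ is paired with some index, so $t_0-\eta k<\epsilon_0$. The index $k$ is then paired with a time in $(t_0-2\epsilon_0,t_0]\subset[t_0/2,t_0]$. Hence the first entry of $x_d(k)$ is greater than $2\epsilon_0$ in case (i) and less than $2\epsilon_0$ in case (ii).
\end{proof}

So far the endpoint of the trajectory has been easy to find. When $\|B\|=1$ is allowed, some solution can still be found by convex quadratic programming, but the solution that the method selects is hard to predict.

\begin{theorem}\label{thm:limit}
Let $A=I$. Suppose that we are given rational $B,c,x_0$ with $\|B\|\le1$ and a solution $x_*$ of GAVE~\eqref{eq:gave} with $\|x_0-x_*\|\le1$. Let $x^\infty$ be the limit of the flow~\eqref{eq:flow}, or of the iteration~\eqref{eq:km} with any $\eta\in(0,1)$. It is PSPACE-hard to distinguish $x_1^\infty\ge3\epsilon_0$ from $|x_1^\infty|\le\epsilon_0$. The same instances serve for the flow and for all $\eta$.
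\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:ladder} with $\mu=0$ and a constant $\zeta\le\epsilon_0/4$. Fix $s_1\ge1$ with $\ee^{-\beta s_1}\le\zeta$. Use the data~\eqref{eq:inst}, where $\delta$ is the largest power of two with $18\delta\Lambda^2(1+s_1)\le\zeta^2$. Put $\sigma=y_1(s_1)\in[0,1]$ and
\[
x_\sigma=y_*+\sigma e_1+\delta(f-\sigma Se_1).
\]
By Theorem~\ref{thm:ladder}(1), $x_\sigma^+=y_*+\sigma e_1$ and $x_\sigma^-=\delta(\sigma Se_1-f)$. So~\eqref{eq:Phi} shows that $x_\sigma$ solves GAVE~\eqref{eq:gave}, and its first entry is $\sigma$. By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:ladder}(2),
\[
\|\tilde X(s_1)-x_\sigma\|\le2\delta\Lambda+\|X(s_1)-Y(s_1)\|+\|y'(s_1)\|+\delta\Lambda\le3\zeta.
\]
By Lemma~\ref{lem:basic}, the distance to $x_\sigma$ never increases, so $|x_1^\infty-\sigma|\le3\zeta$. Finally, $\sigma\ge12\epsilon_0$ if $\val=1$, and $\sigma\le\zeta$ if $\val\le1/3$. Lemma~\ref{lem:cfls} completes the proof.
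\end{proof}

\begin{remark}
The map $x\mapsto|x|$ is the reflected projection onto the nonnegative orthant. For the data~\eqref{eq:inst}, $x\mapsto Bx+c$ is the reflected resolvent of the monotone map $Y\mapsto\delta(S(Y-y_*)-f)$. Thus~\eqref{eq:km} with $\eta=1/2$ is the Douglas--Rachford method~\cite{lime} for a monotone linear complementarity problem, and Theorem~\ref{thm:limit} applies to the limit of that method.
\end{remark}

\section{Conclusion}\label{sec:con}

Under the condition $\sigma_{\min}(A)>\|B\|$, solving GAVE~\eqref{eq:gave} takes polynomial time, whereas following model~\eqref{eq:model} to a small constant accuracy is PSPACE-complete. Unless ${\rm P}={\rm PSPACE}$, no discretization that is $(T,\epsilon_0)$-close on all such instances runs in polynomial time, and no polynomial-time estimate of $T(x_0)$ is always accurate within a factor $2^n$. The hard instances are exponentially ill-conditioned, and we have not tried to optimize $\epsilon_0$. Theorem~\ref{thm:settle} concerns a given initial point, and the complexity of approximating $\sup_{x_0}T(x_0)$ is left open.

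\end{document}
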